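# Component-Wise Independence Samplers: Equivalence of Uniform and Geometric Ergodicity under Mixing and Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A component-wise independence sampler updates each of $d$ nonconstant components by a Metropolis–Hastings step with a fixed, state-independent proposal. Johnson, Jones and Neath proved such samplers uniformly ergodic when the importance weight is bounded and the target is within a constant factor of a product. We replace these assumptions by a necessary and sufficient condition. We also show that if one deterministic, random sequence or random scan version is geometrically ergodic, then all of them are uniformly ergodic. Quantitatively, if the equal-probability random scan has spectral gap $\gamma>0$, then the mixing time of each version, uniformly over almost all starting points, is at most $\gamma^{-F_{d+1}}$, up to logarithmic factors and constants depending on $d$ and the selection probabilities. Here $F_{d+1}=1,2,3,5,8,\ldots$ is a Fibonacci number, and the exponent is optimal for every $d$. As an illustration, a bivariate normal target admits a geometrically ergodic sampler of this kind exactly when its correlation is at most $1/2$ in absolute value.

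## 1. Introduction

Consider a target distribution $\varpi$ with density $\pi$ on $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_d$. The Metropolis–Hastings independence sampler (MHIS) draws a proposal $y$ from a fixed density $p$ and moves from $x$ to $y$ with probability $\min\{1,w(y)/w(x)\}$, where $w=\pi/p$. A *component-wise independence sampler* (CWIS) takes $p(x)=\prod_ip_i(x_i)$ and applies the same rule to one component at a time. The components may be visited in a fixed order, in a randomly chosen order, or by random scan.

A Markov kernel $P$ is *geometrically ergodic* if there are a finite function $M$ and a constant $0<s<1$ such that, in total variation,
$$
\|P^n(x,\cdot)-\varpi\|\le M(x)s^n\qquad\text{for all states }x\text{ and all }n. \tag{1}
$$
It is *uniformly ergodic* if $M$ can be taken bounded. Either property supports central limit theorems and Monte Carlo standard errors under moment conditions. The second also gives a burn-in that does not depend on the starting point.

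For the MHIS the theory is complete. Mengersen and Tweedie (1996) showed that the chain is uniformly ergodic when $w$ is bounded, and is not geometrically ergodic when $w$ is essentially unbounded. Its exact rate is also known (Liu, 1996; Wang, 2022).

For the CWIS, the closest earlier result is Theorem 4 of Johnson, Jones and Neath (2013), henceforth JJN. It gives uniform ergodicity if, for some $\delta,\varepsilon>0$,
$$
p\ge\delta\pi\qquad\text{and}\qquad \pi(x)\pi(y)\ge\varepsilon\,\pi(x_{\le i},y_{>i})\,\pi(y_{\le i},x_{>i})>0 \tag{2}
$$
whenever $\pi(x)\pi(y)>0$ and $1\le i<d$. The second condition does not involve the proposals, and it excludes every normal target with correlated components. JJN ask whether the first condition is enough by itself. Their Theorem 3 passes uniform ergodicity from composition to mixing, but gives no converse.

Other work has mostly compared one sampler with another. Łatuszyński, Roberts and Rosenthal (2013) and Jones, Roberts and Rosenthal (2014) give conditions under which Metropolis–Hastings-within-Gibbs chains inherit ergodicity properties from the Gibbs sampler. Qin and Jones (2022) relate the rates of two-component samplers. Chlebicka, Łatuszyński and Miasojedow (2025) prove that all deterministic and random scans of a Gibbs sampler have an $L^2$ spectral gap if one does. Kwon, Jones and Qin (2026) extend this to updates that contract uniformly towards the full conditionals; see also Kwon (2026). A spectral gap does not in general imply uniform ergodicity, and to our knowledge no characterization of uniform ergodicity for the CWIS has been available. The following example shows that the answer differs from that for the MHIS.

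**Example 1.** Let $\varpi$ be bivariate normal with standard marginals and correlation $\rho$, and let both proposals be standard Cauchy. Then $w$ is bounded, so the MHIS is uniformly ergodic for all $|\rho|<1$. Condition (2) holds only for $\rho=0$. We will see that every CWIS is uniformly ergodic when $|\rho|\le1/2$. When $|\rho|>1/2$, no CWIS is geometrically ergodic, whatever the proposal densities.

We prove that the Mengersen–Tweedie dichotomy holds for any number of components and simultaneously for all three types of scan. We give necessary and sufficient conditions for uniform ergodicity, and we find the best exponent in a target-free bound on the mixing time in terms of the spectral gap. Section 2 defines the samplers and Section 3 states the results. Section 4 treats Example 1 and constructs the targets that show the exponent is optimal. The remaining proofs are in the Appendix.

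## 2. Component-Wise Independence Updates

Each $\mathsf X_i$ is a Borel subset of a Euclidean space, and densities are taken with respect to a product of $\sigma$-finite measures, so components may be discrete or continuous. Each $p_i$ is positive on $\mathsf X_i$. We also write $p_i$ and $p$ for the corresponding probability measures. The state space is $\mathsf X_+=\{\pi>0\}$, and $[d]=\{1,\ldots,d\}$. Throughout we assume that no component is almost surely constant under $\varpi$.

The $i$th update is $P_i=A_i+(1-a_i)I$, where
$$
A_i(x,dy)=\min\Big\{1,\frac{w(y)}{w(x)}\Big\}\,p_i(dy_i)\prod_{j\ne i}\delta_{x_j}(dy_j),\qquad a_i(x)=A_i(x,\mathsf X).
$$
Component $i$ is *refreshed* when its proposal is accepted, even if the proposal equals the current value. A CWIS is any of the following kernels:

- a composition $P_{\rm CIS}$ of $P_1,\ldots,P_d$ in some order;
- a mixture $P_{\rm RQIS}$ of such compositions;
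- a random scan $P_{\rm RSIS}=\sum_ir_iP_i$ with all $r_i>0$.

Put $\bar P=d^{-1}\sum_iP_i$, and denote its spectral gap in $L^2(\varpi)$ by
$$
\gamma=\inf_f\frac{\langle f,(I-\bar P)f\rangle}{\operatorname{Var}_\varpi f}.
$$
The target is *connected* if $\langle 1_A,(I-\bar P)1_A\rangle=0$ implies $\varpi(A)\in\{0,1\}$. This holds whenever $\mathsf X_+$ is a product set, since such an indicator is then almost everywhere independent of each component.

We also need to describe the chain while some components remain stuck. For $x\in\mathsf X_+$ and $S\subseteq[d]$, define the *slice measure*
$$
\nu_{x,S}(dy)=\frac{w(y)}{w(x)}\prod_{i\in S}p_i(dy_i)\prod_{i\notin S}\delta_{x_i}(dy_i).
$$
Set $K_i^S=P_i$ for $i\in S$ and $K_i^S=(1-a_i)I$ for $i\notin S$. Then $\bar K^S=d^{-1}\sum_iK_i^S$ is the random scan killed when it refreshes a component outside $S$. The *slice gap* $\kappa$ is the largest constant such that
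$$
\sum_{i\in S}\frac12\iint\{f(y)-f(z)\}^2\,\nu_{x,S}(dy)A_i(y,dz)+\sum_{i\notin S}\int a_if^2\,d\nu_{x,S}\ \ge\ d\kappa\int f^2\,d\nu_{x,S} \tag{3}
$$
for all $x\in\mathsf X_+$, all $S\ne[d]$ and all $f\in L^2(\nu_{x,S})$. The left side equals $d\langle f,(I-\bar K^S)f\rangle$. Taking $S=\varnothing$ gives
$$
\kappa\le\inf_x\frac1d\sum_ia_i(x). \tag{4}
$$
When $d=1$, we have $\kappa=1/\sup w$.

## 3. Convergence Rates Under Component-Wise Independence Updates

A set $C$ is *small* if $P^n(x,\cdot)$ dominates a fixed nonzero measure for all $x\in C$ and some $n$. We use three standard facts about $\varpi$-irreducible, aperiodic kernels with invariant distribution $\varpi$.

- **(F1)** If $P$ is geometrically ergodic, then $PV\le\lambda V+b1_C$ for some small set $C$, constants $0<\lambda<1$ and $b<\infty$, and a function $V\ge1$ that is finite almost everywhere (Meyn and Tweedie, 1993, Chapter 15; Roberts and Rosenthal, 1997, Proposition 2.1).
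- **(F2)** Uniform ergodicity is equivalent to each of the following (Meyn and Tweedie, 1993, Theorem 16.0.2): the state space is small; some small set has uniformly bounded expected hitting time; Doeblin's condition holds. The last means that for some probability measure $\phi$, some $n$ and some $c,c'>0$, $\phi(A)>1-c'$ implies $\inf_xP^n(x,A)\ge c$.
- **(F3)** A reversible, geometrically ergodic kernel has a positive spectral gap (Roberts and Rosenthal, 1997, Theorem 2.1).

### 3.1 Uniform and Geometric Ergodicity Under Mixing and Composition

**Theorem 1.** *In the setting of Section 2, the following are equivalent.*

*(a) At least one CWIS is geometrically ergodic.*

*(b) Every CWIS, for every order and all selection probabilities, is uniformly ergodic.*

*(c) The target is connected and $\kappa>0$.*

*(d) The target is connected, and there are $n\ge1$ and $c>0$ such that, from every $x\in\mathsf X_+$, the chain $\bar P$ refreshes all components within $n$ steps with probability at least $c$.*

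*These conditions imply $w\le n^d/c$ almost everywhere.*

For $d=1$, condition (c) is the bounded weight condition of Mengersen and Tweedie. For $d\ge2$ an essentially bounded weight remains necessary, but Example 1 shows that it need not be sufficient. The implication (a)$\Rightarrow$(b) contains the converse of JJN's Theorem 3 for these samplers. Condition (d) is usually the easiest to check, as in the next result.

**Corollary 1.** *If the target is connected and $\inf_xa_i(x)>0$ for each $i$, then every CWIS is uniformly ergodic. These hypotheses hold under (2).*

Thus the uniform ergodicity statement of JJN's Theorem 4 is a special case.

### 3.2 Mixing Times

Let $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$. Let $t_{\rm mix}(P)$ be the least $n$ such that $\|P^n(x,\cdot)-\varpi\|\le1/4$ for $\varpi$-almost every $x$.

**Theorem 2.** *Let $P$ be a CWIS. There is a constant $C$, depending only on $d$ and, for a random scan, on the selection probabilities, such that the following hold.*

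*(i) If $\eta=\min\{\gamma,\kappa\}>0$, then*
$$
\sup_{x\in\mathsf X_+}\|P^n(x,\cdot)-\varpi\|\le\tfrac14\qquad\text{for all }n\ge C\eta^{-F_{d+1}}\log^C(e/\eta).
$$

*(ii) If $\gamma>0$, then*
$$
t_{\rm mix}(P)\le C\gamma^{-F_{d+1}}\log^C(e/\gamma).
$$

In (ii) the target and the proposals enter only through $\gamma$. The bound involves no warm start, tail condition or smallest stationary probability. Its exponent cannot be lowered.

**Theorem 3.** *Fix $d$, a type of scan, and its order or selection probabilities. There are a constant $C$ and a sequence of strictly positive targets and proposals on finite product spaces along which $\gamma\to0$ and*
$$
t_{\rm mix}(P)\ge C^{-1}\gamma^{-F_{d+1}}\log^{-C}(e/\gamma).
$$

We describe informally where the exponent comes from, ignoring logarithms. Until the chain has mixed, the gap forces $w$ to increase once every $T_0\approx1/\gamma$ steps, so the chain cannot return to earlier states. Let $T_j$ be the longest time it can spend moving only $j$ components. The $j$th most recently refreshed component is then one of its last $T_{j-1}$ proposals, so it has effectively $T_{j-1}$ possible values. The oldest component contributes no factor. If many visited points differed in that component alone, a single uphill proposal would skip over them. This suggests $T_k\approx T_0\prod_{j\le k-2}T_j$, and hence $T_k\approx T_0^{F_{k+1}}$. Lemma 1 in the Appendix gives the rigorous count.

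## 4. Examples

### 4.1 A Bivariate Normal Target

We prove the claims of Example 1. The ratio
$$
\frac{\pi(x_1,x_2)\pi(0,0)}{\pi(x_1,0)\pi(0,x_2)}=\exp\Big\{\frac{\rho x_1x_2}{1-\rho^2}\Big\}
$$
is not bounded away from zero unless $\rho=0$, so (2) fails for $\rho\neq0$. Also,
$$
\frac{\pi(y,x_2)}{\pi(x_1,x_2)}=\exp\Big\{\frac{x_1^2-2\rho x_1x_2+2\rho yx_2-y^2}{2(1-\rho^2)}\Big\}. \tag{5}
$$

Suppose $|\rho|\le1/2$ and the proposals are Cauchy. By symmetry take $|x_1|\ge|x_2|$. If $1\le|y|\le2$ and $\rho yx_2\ge0$, the numerator in the exponent of (5) is at least
$$
|x_1|(|x_1|-2|\rho x_2|)+2|\rho x_2|-4\ \ge\ |x_1|-5.
$$
The ratio $w(y,x_2)/w(x)$ is (5) multiplied by $(1+y^2)/(1+x_1^2)$, so it is bounded below by a positive constant. A subsequent proposal in $[-1,1]$ for the second component is accepted with probability at least $\min_{[-2,2]^2}w/\sup w>0$. Hence condition (d) holds with $n=2$, and every CWIS is uniformly ergodic.

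Now suppose $\rho>1/2$ and let the proposal densities be arbitrary. The case $\rho<-1/2$ follows by reflection. Choose $x\in[n,n+1]^2$ with $p_1(x_1),p_2(x_2)\le2$. For each $K>0$,
$$
a_1(x)\le p_1(\{|y|>K\})+2\int_{-K}^K\frac{\pi(y,x_2)}{\pi(x)}\,dy.
$$
The numerator in the exponent of (5) is $(1-2\rho)n^2+O(n)$, so the integral tends to zero as $n\to\infty$. Since $K$ is arbitrary, $a_1(x)\to0$, and likewise $a_2(x)\to0$. By (4), $\kappa=0$, and no CWIS is geometrically ergodic.

### 4.2 A System of Counters

This example proves Theorem 3. For $d=1$, take $\mathsf X=\{0,1\}$, $p_1(1)=1/N$ and $w(1)/w(0)$ sufficiently large. Then $1/\gamma$ and $t_{\rm mix}$ both have order $N$.

For $d\ge2$ we build a long uphill route with no shortcuts. The idea of excluding shortcuts by a redundant code comes from snake-in-the-box codes (Kautz, 1958).

**Counters.** Let $N$ be large and $L=\lceil\log^2N\rceil$. Write $B_j=b_1\cdots b_{j-1}$, where
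$$
b_1=1,\qquad b_2=b_3=N,\qquad b_{j+1}=\lfloor NB_j/L\rfloor\quad(3\le j\le d).
$$
The $b_j$ are nondecreasing. By induction, $b_j$ equals $N^{F_{j-1}}$ up to powers of $L$ for $j\ge2$. Hence $K=B_{d+1}$ satisfies $N^{F_{d+1}}L^{-C}\le NK\le N^{F_{d+1}}$.

For nonnegative integers $n_1,\ldots,n_d$, write $n_j=b_ju_j+c_j$ with $0\le c_j<b_j$. Call $(n_1,\ldots,n_d)$ a *counter state* if
$$
n_2<K\qquad\text{and}\qquad n_{j+1}\in\{u_j-1,u_j\}\quad(1\le j<d).
$$
Then $u_d=0$, and induction gives
$$
n_1/B_j-4\le n_j\le n_1/B_j. \tag{6}
$$
Give counter $j$ the label
$$
\big((c_j+u_j)\bmod 4b_{j+1},\ \ n_j\bmod2,\ \ u_j\bmod 2\big).
$$

*Claim. If two counter states $n,n'$ have the same labels except possibly at $i$, then $n_j=n_j'$ for all $j\ne i$.*

First work downwards, with $j\ne i$. If $u_j=u_j'$, the label gives $c_j=c_j'$, so $n_j=n_j'$. If $n_{j+1}=n'_{j+1}$, then $u_j$ and $u_j'$ differ by at most one and have equal parity, so they are equal. Starting from $u_d=u_d'=0$, we obtain $n_j=n_j'$ for $j>i$. We also obtain $|u_i-u_i'|\le1$, and so $|n_i-n_i'|<2b_i$.

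If $i>1$, work upwards to show that $c_j=c_j'$ and $u_j\equiv u_j'\pmod{4b_{j+1}}$ for $j<i$. This holds for $j=1$ because $c_1=0$. Suppose it holds for $j$, and $j+1<i$. The parities determine $u_j-n_{j+1}\in\{0,1\}$, so $c_{j+1}=c'_{j+1}$. The label then gives the congruence for $u_{j+1}$.

Finally, $|u_{i-1}-u'_{i-1}|\le2b_i$, so the congruence forces $u_{i-1}=u'_{i-1}$. The downward argument resumes from $i-1$ and proves the claim.

Given the other counters, $n_i$ has at most two possible values. They are consecutive, so their labels differ. We may therefore identify counter states with their label vectors.

**Target and proposals.** Let $\mathsf X_j$ consist of the $16b_{j+1}$ possible labels and a symbol $*$. Let $p_j$ give mass $1/2$ to $*$ and mass $1/(32b_{j+1})$ to each label.

A counter state is a *dead end* if neither $n_1$ nor $n_2$ can be increased by one to give a counter state. A dead end has $n_1=n_2+1$, and by the claim no other counter state differs from it in component 2 alone. Replacing its second component by $*$ gives an *exit*.

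Rank the points of $\mathsf X$ from lowest to highest as follows, breaking ties arbitrarily:

1. all points not listed below, by number of stars;
2. the counter states, by $\sum_jn_j$;
3. the exits and the points with at least two stars, by number of stars.

Set $w\propto\beta^{\rm rank}$. As $\beta\to\infty$, $\varpi$ concentrates on $(*,\ldots,*)$, and the updates converge to those that accept exactly the proposals that do not lower the rank.

**The gap.** The limit of $\bar P$ is triangular. Its diagonal entries are $1-h(x)/d$, where $h(x)$ is the total proposal mass of the uphill moves from $x$. A counter state that is not a dead end has an uphill move of mass $1/(32N)$ in component 1 or 2. Every other point below the top can move uphill by acquiring a star. At the zero counter state, $h=1/(32N)$. By continuity of eigenvalues, $\gamma\to1/(32dN)$ as $\beta\to\infty$.

**The mixing time.** Start the limiting sampler at the zero counter state. By the claim, until it reaches a dead end, each move increases one counter by one.

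For $3\le j\le d$, say that counter $j$ *lags* if $n_j=u_{j-1}-1$. Say that counter $j-1$ is *blocked* if, in addition, $c_{j-1}=b_{j-1}-1$. At a dead end, either $n_1=K$ or counter 2 is blocked. While no counter is blocked, every lagging counter can be increased.

Suppose the first blocking occurs at counter $j-1$. Then counter $j$ has lagged without increasing while $n_{j-1}$ rose by $b_{j-1}-1$. By (6), $n_1$ rose by at least $(b_{j-1}-5)B_{j-1}\ge B_j/2$ in that period. So one of two events occurred.

- The counter $n_1$ rose by at least $B_j/2$ within $NB_j+2$ iterations. It rises with conditional probability at most $1/(32N)$ per iteration. For a given window, the binomial tail bound gives probability at most $(e/8)^{B_j/2}\le2^{-N/2}$.
- Counter $j$ could be increased throughout $NB_j$ consecutive iterations, but was not. For a given window this has probability at most $e^{-rL/32}$, where $r=\min_ir_i$ for a random scan and $r=1$ otherwise.

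There are only polynomially many windows in $NK$ iterations, so the probability of any blocking in that time tends to zero as $N\to\infty$. By Markov's inequality, $n_1$ reaches $K$ in that time with probability at most $1/32$. Thus, for large $N$, the limiting sampler is still at a counter state after $NK$ iterations with probability at least $3/4$.

Taking $\beta$ large enough for each $N$ gives $t_{\rm mix}>NK$ and $1/(64dN)\le\gamma\le1/N$. This proves Theorem 3. ∎

## 5. Concluding Remarks

For component-wise independence samplers, the choice among the three types of scan does not affect whether convergence is geometric, and geometric convergence is always uniform. On a connected target it is enough to check that every component has a uniformly positive chance of being refreshed in a bounded number of steps.

The constants in Theorem 2 are not intended for numerical use. When (2) holds, JJN's explicit minorization may be the better practical bound. We have not determined the optimal logarithmic factors or the dependence of $C$ on $d$. Our proofs rely on the proposals being independent of the state, and we make no claim about Gibbs or random walk updates.

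## Appendix: Proofs

Unless stated otherwise, $C$ denotes a constant depending only on the number of components. Its value may change from line to line.

### A.1 A Counting Lemma

A *replacement process* with $k$ components starts at a fixed point. It is driven by independent variables $\xi_{t,i}\sim p_i$ and independent auxiliary randomness. Let $\mathcal F_t$ be generated by these variables up to step $t$. At step $t$, an $\mathcal F_t$-measurable set of components is refreshed, meaning that $X_{t,i}=\xi_{t,i}$, and the others are unchanged. Each CWIS is such a process, with one step per iteration. So is any fixed schedule of single updates.

Let $\ell$ be a measurable *level* function with values in $\mathbb Z\cup\{-\infty\}$, finite along the process. Put $R_t=\max_{s\le t}\ell(X_s)$.

A schedule $i_1,i_2,\ldots$ is *$q$-covering* if every $q$ consecutive terms include every component; idle steps are allowed. The process is *$q$-greedy* if, for a fixed $q$-covering schedule, step $t$ can refresh only component $i_t$, and always does so when this would increase $\ell$.

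**Lemma 1.** *Let $1\le T_0\le\cdots\le T_{k-1}$ and $T\ge3$ be integers. Suppose that, with probability at least $1/2$, the following all hold within the time interval $[0,T]$:*

- *(E1) $\ell(X_t)\ge R_t-1$ for all $t$;*
- *(E2) $R_{t+T_0}>R_t$ for all $t$;*
- *(E3) for $0\le j<k$, any $T_j$ consecutive steps refresh at least $j+1$ different components.*

*Then*
$$
T\le(C\log T)^C\,T_0\prod_{j=0}^{k-1}T_j. \tag{7}
$$
*If the process is $q$-greedy, then*
$$
T\le(Cq\log T)^C\max\Big\{T_{k-1},\ T_0\prod_{j=0}^{k-2}T_j\Big\}. \tag{8}
$$

*Proof.* Call the event $E$. Take $q=1$ when proving (7). We may assume $T\ge16qT_{k-1}$.

**Step 1: reduction to a grid.** Put $M=kT^2$. Draw $M$ independent points from each $p_i$, and generate each $\xi_{t,i}$ by choosing one of their indices uniformly. With probability at least $1/2$, no index is repeated within a component by time $T$. Conditionally on this, the proposals have their original law. Hence $\Pr(E)\ge1/4$ for some realization of the points.

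Fix that realization and identify the points with their indices, using index $0$ for the initial values. The proposals are now uniform on $[M]$. Relabel the levels on the grid, in order, by consecutive integers in $[0,2^J)$, where $J=\lceil k\log_2(M+1)\rceil$. This preserves (E1)–(E3) and greediness. Set
$$
\epsilon=\frac1{32qkJ},\qquad L=\frac{kJ+4}{\epsilon}.
$$

We use two observations. First, on $E$ each point is occupied at most $2T_0$ times, by (E1) and (E2).

Second, let $s_i>u$, for $i\in I$, be predictable times, meaning that $\{s_i=t\}\in\mathcal F_{t-1}$. Then
$$
\Pr(s_i\le T\text{ and }\xi_{s_i,i}=x_i\text{ for all }i\in I\mid\mathcal F_u)\le M^{-|I|}, \tag{9}
$$
because $\prod_{i:s_i\le t}M1\{\xi_{s_i,i}=x_i\}$ is a nonnegative martingale equal to one at time $u$.

**Step 2: describing refresh times predictably.** For a level $r$ and $1\le j\le J$, define the stopping time
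$$
\sigma_j(r)=\min\{t:R_t\ge2^j\lfloor r/2^j\rfloor\}.
$$
For $\tau\ge T_0$, call $t\in[\tau,T]$ *$\tau$-anchored* if $t-L\tau\le\sigma_j(R_t)\le t-\tau$ for some $j$. We claim that, on $E$, at most $JT/L$ of these times are not $\tau$-anchored.

Given $t$, take the smallest dyadic interval that contains the distinct levels $R_{t-\tau}$ and $R_t$. Let its length be $2^j$, so that $\sigma_j(R_t)\le t-\tau$. If $t$ is not anchored, $R$ spends more than $L\tau$ steps in this interval. For each $j$ there are at most $T/(L\tau)$ such intervals. Each accounts for at most $\tau$ values of $t$, since $R$ first reaches its upper half during $(t-\tau,t]$. This proves the claim.

The *age* of a component at time $t$ is $t-s+1$, where $s$ is its last refresh time. If the age is at most $\tau$ and $t$ is $\tau$-anchored, then
$$
s=\sigma_j(R_t)+h\qquad\text{for some }j\in[J],\ h\in[L\tau]. \tag{10}
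$$
For each fixed value $r$ of $R_t$, this is a list of $JL\tau$ predictable times. By (E3), the ages at any time $t\ge T_{k-1}$, in increasing order, are at most $T_0,\ldots,T_{k-1}$.

**Step 3: proof of (7).** Call $t\in[T/2,T-1]$ good if it is anchored at each of $T_0,\ldots,T_{k-1}$. For $x\in[M]^k$ put
$$
g(x)=\mathbb E\big[1_E\,\#\{\text{good }t:X_t=x\}\big]. \tag{11}
$$
On $E$ there are at least $T/4$ good times, so $\sum_xg(x)\ge T/16$.

A good visit to $x$ is described by $R_t\in\{\ell(x),\ell(x)+1\}$, an ordering of the ages, and a pair $(j,h)$ in (10) for each component. By the two observations in Step 1,
$$
g(x)\le4T_0\,k!\,(JL)^kM^{-k}\prod_{j=0}^{k-1}T_j.
$$
Summing over $x$ proves (7).

**Step 4: good times in the greedy case.** The ages are now distinct. Call $t\in[T/2,T-1]$ *ready* if $i_{t+1}$ is the oldest component at time $t$. The oldest component remains oldest until it is refreshed. So, on $E$, any $q$ consecutive times in this range include a ready time, and there are at least $T/(4q)$ ready times.

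Put $T'=T_{k-2}$, with $T'=T_0$ if $k=1$. The *scale* of $t$ is the least number $2^hT'$, with $h\ge2$, that is at least the greatest age. There are at most $J$ possible scales, and each is at most $4T_{k-1}\le T/4$. Thus we can fix a component $i$ and a scale $\tau$ such that
$$
\mathbb E\big[1_E\,\#\{\text{ready }t\text{ of scale }\tau\text{ with }i_{t+1}=i\}\big]\ge\frac{T}{16qkJ}=2\epsilon T. \tag{12}
$$

Let $E_b=\{R_0<R_\tau<\cdots<R_{b\tau}\}\in\mathcal F_{b\tau}$. This event contains $E$ whenever $b\tau\le T$. Define
$$
\varphi(r)=\sum_{0\le b\le T/\tau}\Pr(E_b,\ R_{b\tau}\le r).
$$
Then
$$
0\le\varphi\le2T/\tau,\qquad 0\le\varphi(r)-\varphi(r-1)\le1, \tag{13}
$$
the last because the events $E_b\cap\{R_{b\tau}=r\}$ are disjoint as $b$ varies.

Put $v(t)=(\lfloor t/\tau\rfloor-1)\tau$, so that $\tau\le t-v(t)<2\tau$. The sum over $t$ of $\varphi(R_t)-\varphi(R_{v(t)})$ is at most $2\tau\cdot2T/\tau=4T$. Hence at most $4T/L$ times violate
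$$
\varphi(R_t)-\varphi(R_{v(t)})\le L. \tag{14}
$$

Now call $t$ good if it is counted in (12), satisfies (14), and is anchored at $T_0,\ldots,T_{k-2}$ and at $\tau$. Define $g$ by (11) with this meaning of good. We have discarded at most $(kJ+4)T/L=\epsilon T$ times, so $\sum_xg(x)\ge\epsilon T$. The count in Step 3 gives
$$
g(x)\le H\tau M^{-k},\qquad\text{where }H=32\,k!\,(JL)^k\,T_0\prod_{j=0}^{k-2}T_j. \tag{15}
$$

**Step 5: a bound on lines.** Write $x=(y,z)$, where $z$ is component $i$, and write $Y_t$ for the other components of $X_t$. We claim that, for every $y$ and every multiple $v$ of $\tau$,
$$
\mathbb E\big[1_E\,\#\{\text{good }t:v(t)=v,\ Y_t=y\}\mid\mathcal F_v\big]\le HM^{1-k}. \tag{16}
$$
For $k=1$ this holds because $\tau=4T_0\le H$. Let $k\ge2$. For each time $t$ counted in (16), choose $u\in[v,v+2\tau)$ such that component $i$ was last refreshed by time $u$, and all the others were last refreshed after $u$. There are two cases.

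- If $\tau\ge8T'$, component $i$ has age greater than $\tau/2$ and the others have age at most $\tau/4$. Take $u$ to be a multiple of $\tau/4$ in $[t-\tau/2,t-\tau/4]$. There are at most eight possibilities for $u$. Describe the other $k-1$ refresh times by (10), at scales $T_0,\ldots,T_{k-2}$.
- If $\tau=4T'$, let $u+1$ be the last refresh time of the second oldest component. There are at most $8T_{k-2}$ possibilities for $u$. Describe the remaining $k-2$ refresh times by (10), at scales $T_0,\ldots,T_{k-3}$.

In both cases $X_t=(y,X_{u,i})$. So, for each fixed $u$, the two possible values of $R_t$ are $\mathcal F_u$-measurable. The times in (10) built from either value are predictable, provided we replace them by $\infty$ when they do not exceed $u$.

There are at most $16\,k!\,(JL)^k\prod_{j\le k-2}T_j$ descriptions in all. By (9), each produces $y$ with conditional probability at most $M^{1-k}$. Each determines the point $X_t$, and so accounts for at most $2T_0$ times on $E$. This proves (16).

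Let $\alpha$ be real. If $t$ is good and $\varphi(\ell(X_t))\in[\alpha,\alpha+2]$, then (E1), (13) and (14) give $\varphi(R_{v(t)})\in I_\alpha=[\alpha-L,\alpha+3]$. Moreover,
$$
\sum_b\Pr\big(E_b,\ \varphi(R_{b\tau})\in I_\alpha\big)=\sum_{r:\varphi(r)\in I_\alpha}\{\varphi(r)-\varphi(r-1)\}\le L+4.
$$
Integrating (16) over these events and summing over $b$ yields
$$
\sum_{z:\ \varphi(\ell(y,z))\in[\alpha,\alpha+2]}g(y,z)\le(L+4)HM^{1-k}. \tag{17}
$$

**Step 6: uphill shortcuts.** Put $Q=\epsilon T/(2H)$, and suppose $Q\ge4(L+4)$. Call $y$ *heavy* if $G(y)=\sum_zg(y,z)\ge QHM^{1-k}$. The heavy $y$ carry total mass at least $\epsilon T/2$.

For heavy $y$, let $\alpha_y$ be a median of $\varphi(\ell(y,z))$ under the weights $g(y,z)$. By (17), the values $z$ with $\varphi(\ell(y,z))>\alpha_y+2$ carry mass at least $G(y)/4$. By (15), they form a fraction at least $Q/(4\tau)$ of $[M]$.

Consider the times $t<T$ at which
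$$
i_{t+1}=i,\qquad Y_t\text{ is heavy},\qquad\varphi(\ell(X_t))\le\alpha_{Y_t},\qquad R_t\le\ell(X_t)+1.
$$
This condition is $\mathcal F_t$-measurable, and the expected number of such times is at least $\epsilon T/4$. At each of them $\varphi(R_t)\le\alpha_{Y_t}+1$. By greediness, $\varphi(R_{t+1})\ge\varphi(R_t)+1$ with conditional probability at least $Q/(4\tau)$. Since $\varphi(R_t)$ is nondecreasing, (13) gives
$$
\frac{\epsilon T}4\cdot\frac Q{4\tau}\le\frac{2T}\tau.
$$
Thus in all cases $Q\le\max\{4(L+4),32/\epsilon\}$. As $T=2HQ/\epsilon$, this proves (8). ∎

### A.2 Escape Times

Now consider a Markov replacement process with $d$ components, possibly inhomogeneous in time, and sets $D_0\supseteq\cdots\supseteq D_d$. Let $G_S(n)$ be the event that $X_0,\ldots,X_n\in D_{|S|}$ and that the first $n$ steps refresh only components in $S$. All probability bounds in the next lemma are understood to hold for every starting point $x$ and every starting time.

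**Lemma 2.** *Let $k_0\le d$, $m\ge1$ and $\Theta\ge2^{d+4}$ be integers. Suppose that, whenever $|S|\le k_0$,*
$$
\Pr\nolimits_x\big(G_S(t),\ \ell(X_t)\le\ell(x)-2\big)\le\Theta^{-3}\qquad(t\le\Theta), \tag{18}
$$
$$
\Pr\nolimits_x\Big(G_S(m),\ \max_{t\le m}\ell(X_t)\le\ell(x)+1\Big)\le\Theta^{-3}. \tag{19}
$$
*There are integers $m=T_0\le\cdots\le T_d\le(Cm\log\Theta)^C$ such that, provided $T_d\le\Theta$,*
$$
\Pr\nolimits_x(G_S(T_k))\le\Theta^{-3}\qquad\text{whenever }|S|=k\le k_0. \tag{20}
$$
*For a $q$-greedy process, the same holds with integers satisfying $T_k\le(Cq\log\Theta)^Cm^{F_{k+1}}$ instead.*

*Proof.* Define the $T_k$ recursively. Let $T_k^*\ge3$ be the least integer exceeding the right side of (7), or of (8) in the greedy case, with $\log\Theta$ in place of $\log T$. Put $T_k=\lceil11\log\Theta\rceil T_k^*$. The size bounds follow by induction, using $1+\sum_{j=0}^{k-2}F_{j+1}=F_{k+1}$ in the greedy case.

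For $k=0$, (20) follows from (19). Suppose it holds below $k$. Let $|S|=k$ and $T=T_k^*$. Cancelling every step that would refresh a component outside $S$ gives a replacement process on the components in $S$. It is greedy if the original is, and it agrees with the original on $G_S(T)$.

On $G_S(T)$, the Markov property bounds the probabilities of three kinds of failure.

- By (18), (E1) fails with probability at most $\Theta^{-1}$.
- By (19), (E1) holds and (E2) fails with probability at most $\Theta^{-2}$.
- By the induction hypothesis, (E3) fails with probability at most $2^d\Theta^{-2}$.

These bounds sum to less than $1/4$. If $\Pr_x(G_S(T))\ge3/4$, Lemma 1 would contradict the choice of $T$. So $\Pr_x(G_S(T))<3/4$ for every starting point and time. Iterating gives (20), because $(3/4)^{11\log\Theta}\le\Theta^{-3}$. ∎

**Lemma 3.** *Let $P$ be a CWIS and $D\subseteq\mathsf X_+$. Suppose that $V:D\to(0,\infty)$ satisfies $\int_DP(x,dy)V(y)\le\lambda V(x)$ on $D$, where $0<\lambda<1$. Then the expected exit time from $D$ is bounded uniformly in the starting point.*

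*Proof.* Take every $D_k$ equal to $D$. Put $\ell=\lfloor-\log V/\log(\Theta^3)\rfloor$ on $D$, and $\ell=0$ elsewhere.

The event in (18) forces $V(X_t)\ge\Theta^3V(x)$, and the event in (19) forces $V(X_m)\ge\Theta^{-6}V(x)$. Markov's inequality gives both bounds when $m=\lceil9\log\Theta/\log(1/\lambda)\rceil$.

For large $\Theta$ we have $T_d\le\Theta$. Lemma 2 with $S=[d]$ shows that the chain leaves $D$ within $T_d$ iterations with probability at least $1-\Theta^{-3}$, from every starting point. ∎

### A.3 Estimates on Slices

Write $S_n$ for the set of components refreshed in the first $n$ single updates. Part (i) below is the familiar positivity of independence samplers (Liu, 1996). Part (ii) adapts the telescoping argument of Badea, Grivaux and Müller (2011), which is also used by Chlebicka, Łatuszyński and Miasojedow (2025) and by Kwon, Jones and Qin (2026).

**Lemma 4.**

*(i) Each $K_i^S$, and each $A_i$ with $i\in S$, is a positive self-adjoint contraction on $L^2(\nu_{x,S})$.*

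*(ii) Suppose positive self-adjoint contractions $K_1,\ldots,K_d$ satisfy $d^{-1}\sum_i(I-K_i)\ge\eta I$. Then any product of $q$ factors that includes every $K_i$ has squared norm at most $1-\eta/q$.*

*(iii) Along any fixed schedule, $\Pr_x(X_n\in dy,\ S_n=S)\le n^{|S|}\nu_{x,S}(dy)$, with $0^0=1$.*

*Proof.* (i) The kernels are sub-Markov and reversible with respect to $\nu_{x,S}$, so they are self-adjoint contractions. Positivity follows from $0\le a_i\le1$ and
$$
\min\{w(y),w(z)\}=\int_0^\infty1\{w(y)>u\}\,1\{w(z)>u\}\,du.
$$

(ii) Put $f_0=f$, $f_t=K_{i_t}f_{t-1}$ and $e_t=\langle f_{t-1},(I-K_{i_t})f_{t-1}\rangle$. A positive contraction satisfies $(I-K)^2\le I-K\le I-K^2$. Therefore $\|f_t-f_{t-1}\|^2\le e_t$, and $\sum_te_t\le\Delta$, where $\Delta=\|f\|^2-\|f_q\|^2$. If $i=i_t$, then
$$
\|(I-K_i)^{1/2}f\|\le e_t^{1/2}+\|f-f_{t-1}\|\le\sum_{s\le t}e_s^{1/2}\le(q\Delta)^{1/2}.
$$
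Squaring and averaging over $i$ gives $\eta\|f\|^2\le q\Delta$.

(iii) For $i\in S$ we have $\nu_{x,S}P_i=\nu_{x,S}$ and $\nu_{x,S\setminus\{i\}}A_i\le\nu_{x,S}$. An update of $i\notin S$ can only remove mass from the event $\{S_n=S\}$. Induction gives the bound with factor $\prod_{i\in S}n_i$, where $n_i\le n$ counts the updates of component $i$. ∎

**Lemma 5.** *Let $0<\eta\le\kappa$. There is an integer $n_0\le\{2q\log(e/\eta)\}^C\eta^{-F_{d+1}}$ such that the following hold along every $q$-covering schedule of the updates $P_i$ and for every $x\in\mathsf X_+$.*

*(i) $\Pr_x(S_{n_0}\ne[d])\le1/8$.*

*(ii) If also $\eta\le\gamma$, then $\|\Pr_x(X_{n_0}\in\cdot)-\varpi\|\le1/8$.*

*Proof.* Let $\Theta=\lceil2q/\eta\rceil^h$, where the integer $h$ is chosen below. Set
$$
\Lambda=\Theta^{d+4},\qquad\ell=\lfloor\log w/\log\Lambda\rfloor,\qquad w_0=\Theta^{-5}\Lambda^{-2}.
$$
The process is $q$-greedy, because uphill proposals are always accepted. Take $D_k=\mathsf X_+$ for $k<d$, and $D_d=\{0<w<w_0\}$. Put
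$$
m'=q\lceil(4d+20)q\eta^{-1}\log\Theta\rceil,\qquad m=(d+1)m'.
$$
By Lemma 4, for $S\ne[d]$ the product of the $K_i^S$ over $m'$ consecutive steps has norm at most $\Theta^{-2d-10}$ on $L^2(\nu_{x,S})$. If $\eta\le\gamma$, the same holds for $S=[d]$ on the functions of mean zero.

The number $T_d$ in Lemma 2 is at most $(Ch\lceil2q/\eta\rceil)^C$, with $C$ independent of $h$. We can therefore choose $h$, depending only on $d$, so that $T_d\le\Theta$ and $\Theta\ge2^{d+4}$. We verify (18) and (19), with $k_0=d-1$ for (i) and $k_0=d$ for (ii).

For every $c>0$ we have $\nu_{x,S}\{w\le cw(x)\}\le c$. By Lemma 4(iii), for $t\le\Theta$,
$$
\Pr\nolimits_x\big(w(X_t)\le w(x)/\Lambda\big)\le(t+1)^d/\Lambda\le\Theta^{-3}.
$$
This proves (18).

On the event in (19), the path stays in $A=\{w\le\Lambda^2w(x)\}$. The set $S_t$ grows at most $d$ times, so $S_{rm'}=S_{(r+1)m'}=S'$ for some $r\in\{0,\ldots,d\}$ and some $S'\subseteq S$. Fix $r$ and $S'$. Let $f$ be the density, with respect to $\nu_{x,S'}$, of the law of $X_{rm'}$ on $\{S_{rm'}=S'\}$. Then $f\le\Theta^d$ and $\int f\,d\nu_{x,S'}\le1$. Hence $\|f\|\le\Theta^{d/2}$, and also $\|1_A\|\le\Lambda$.

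The probability associated with the pair $(r,S')$ is at most
$$
\big\langle f,\ K^{S'}_{i_{rm'+1}}\cdots K^{S'}_{i_{(r+1)m'}}1_A\big\rangle.
$$
If $S'\ne[d]$, this is at most $\Theta^{d/2}\Lambda\Theta^{-2d-10}\le\Theta^{-5}$. The case $S'=[d]$ arises only in (ii), and only for $x\in D_d$. Subtracting the mean of $1_A$ then adds a term that is at most $\varpi(A)\le\Lambda^2w_0=\Theta^{-5}$. There are at most $(d+1)2^d\le\Theta^2/2$ pairs, so (19) holds.

Lemma 2 now gives
$$
\Pr\nolimits_x(S_{T_{d-1}}\ne[d])\le d\Theta^{-3}\qquad\text{for every }x\in\mathsf X_+. \tag{21}
$$
This proves (i) with $n_0=3T_d$, which has the stated size.

For (ii), Lemma 2 also shows that the chain reaches $\{w\ge w_0\}$ within $T_d$ steps, except with probability at most $\Theta^{-3}$. Restart it there and run $T_{d-1}$ steps. By (21) and Lemma 4(iii), all but $d\Theta^{-3}$ of the resulting mass has a $\varpi$-density bounded by $\Theta^d/w_0=\Theta^{3d+13}$. That density has $L^2(\varpi)$ norm at most $\Theta^{(3d+13)/2}$. After $m'$ further steps it is within $\Theta^{-3}$ of its mean in $L^2(\varpi)$. Later updates cannot increase the total variation distance to $\varpi$. At time $3T_d$ this distance is therefore at most $(d+2)\Theta^{-3}\le1/8$. ∎

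**Lemma 6.** *There is a $\varpi$-null set $Z$ such that setting $\pi=0$ on $Z$ leaves the kernels $P_i(x,\cdot)$ unchanged for $x\in\mathsf X_+\setminus Z$, and makes $\kappa\ge\gamma/2$.*

*Proof.* Fix $S\ne[d]$ and $j\notin S$, and regard $\bar K^S$ as an operator on $L^2(\varpi)$. Since the $A_i$ are positive, $I-\bar K^S\ge I-\bar P$. The operator $\bar K^S$ does not change $x_j$, so it splits as a direct sum over any countable partition of $\mathsf X_j$. Choose a partition in which each part either has marginal probability at most $1/2$ or is a single point.

If $f$ is supported on a part of probability at most $1/2$, then $\operatorname{Var}_\varpi f\ge\|f\|^2/2$, and so
$$
\langle f,(I-\bar K^S)f\rangle\ge\tfrac\gamma2\|f\|^2. \tag{22}
$$
Otherwise the part is a point $z$ with probability $u\in(1/2,1)$. Testing the gap with $1\{x_j=z\}$ gives
$$
\gamma u(1-u)\le d^{-1}(1-u)\,p_j(\{z\}).
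$$
On that part, therefore, $a_j\ge p_j(\{z\})\ge d\gamma/2$. Since $I-\bar K^S\ge d^{-1}a_jI$, (22) holds there too. So it holds on all of $L^2(\varpi)$.

Now $\bar K^S$ is the direct integral of its restrictions to the slices. Its norm is the essential supremum of their norms (Reed and Simon, 1978, Theorem XIII.83). Hence (3) holds with $\gamma/2$ in place of $\kappa$, for every $S\ne[d]$ and all $x$ outside a null set $Z_0$.

Put $Z_{n+1}=Z_n\cup\{x:\bar P(x,Z_n)>0\}$ and $Z=\bigcup_nZ_n$. By invariance, $Z$ is null. No update can enter $Z$ from its complement, so setting $\pi=0$ on $Z$ does not change the kernels there. The inequality for the new slice measures follows by applying the old one to $f1_{Z^c}$. ∎

### A.4 Proof of Theorem 2

For (i), condition on the schedule. The schedule of $P_{\rm CIS}$ or $P_{\rm RQIS}$ is always $2d$-covering, so Lemma 5(ii) applies directly.

For a random scan, take $q=\lceil C'\log(e/\eta)\rceil$. The probability that some $q$ consecutive terms among the first $n_0$ omit a component is at most $n_0d\exp(-q\min_ir_i)$. This is at most $1/8$ if $C'$ is large enough in terms of $d$ and $\min_ir_i$. Outside this event the first $n_0$ terms extend to a $q$-covering schedule, and Lemma 5(ii) applies. The total error is at most $1/4$.

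Part (ii) follows by applying (i) to the version of the density given by Lemma 6. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Clearly (b) implies (a).

**(a)$\Rightarrow$(d).** Let $P$ satisfy (1). It is then $\varpi$-irreducible and aperiodic. Take $V$ and the small set $C$ from (F1). The set $D=\{V=\infty\}$ is null, and its complement is absorbing. For $1<\theta<1/s$, the function
$$
W(x)=\sum_{n\ge0}\theta^nP^n(x,D)
$$
is finite by (1), is at least one on $D$, and satisfies $PW\le W/\theta$.

Apply Lemma 3 first to $(D,W)$ and then to $(D^c\setminus C,V)$. This shows that the expected hitting time of $C$ is uniformly bounded, so $P$ is uniformly ergodic by (F2).

Either $\bar P$ or $\bar P^d$ dominates a positive multiple of $P$. Hence the state space is small for $\bar P$, and $\bar P$ is uniformly ergodic, as in JJN's Theorems 1–3. In particular, the target is connected.

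For each $j$, we have $\sup_z\varpi\{x_j=z\}<1$. Uniform convergence thus gives $n_1$ and $c_1>0$ such that, under $\bar P$, $\Pr_x(X_{n_1,j}\ne x_j)\ge c_1$ for all $x$ and $j$. Using $d$ consecutive blocks gives (d) with $n=dn_1$ and $c=c_1^d$.

**(d)$\Rightarrow$(c).** For $S\ne[d]$ we have $(\bar K^S)^n1\le1-c$ on $\mathsf X_+$. The kernel $(\bar K^S)^n$ is reversible with respect to $\nu_{x,S}$, so the Schur test bounds its $L^2$ norm by $1-c$. By self-adjointness, $\kappa\ge1-(1-c)^{1/n}>0$.

**(c)$\Rightarrow$(d).** Apply Lemma 5(i) to the cyclic schedule. The chain $\bar P$ follows that schedule for $n_0$ steps with probability $d^{-n_0}$.

**(c) and (d)$\Rightarrow$(b).** We first show that $\gamma>0$. Under $\bar P$, put $\mu_x=\Pr_x(X_n\in\cdot,\ S_n=[d])$. On $\{S_n=[d]\}$, the point $X_n$ is one of $n^d$ combinations of proposals, each with law $p$. Hence
$$
\mu_x(\mathsf X_+)\ge c,\qquad\mu_x\le n^dp. \tag{23}
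$$
In particular $\mu_x\ll\varpi$, since $p$ and $\varpi$ are equivalent on $\mathsf X_+$.

If $\varpi(A)>0$, the points from which $A$ is never reached form an absorbing set disjoint from $A$. By connectedness this set is null. By (23), $A$ is then accessible from every point, so $\bar P$ is $\varpi$-irreducible. It is aperiodic because positivity gives $\langle1_A,\bar P1_A\rangle\ge\varpi(A)^2$.

Moreover, (23) gives $\bar P^n(x,A)\ge c-n^dp(\mathsf X_+\setminus A)$. This is Doeblin's condition with $\phi=p(\cdot\mid\mathsf X_+)$. By (F2) and (F3), $\gamma>0$.

Theorem 2(i) now applies to every CWIS. Some power of each one therefore contracts total variation by a factor $1/2$, which proves (b).

Finally, the accepted and rejected parts of each update are separately reversible. Time reversal and (23) give
$$
c\,\varpi(A)\le\Pr\nolimits_\varpi(X_0\in A,\ S_n=[d])=\Pr\nolimits_\varpi(X_n\in A,\ S_n=[d])\le n^dp(A).
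$$
So $w\le n^d/c$ almost everywhere. ∎

*Proof of Corollary 1.* The hypotheses give condition (d) with $n=d$.

Now assume (2), where we may take $\varepsilon\le1$. The second inequality also holds for $w$, since the proposal factors cancel. Applying it to the exchanged pair shows that exchanging the tails of $x,y\in\mathsf X_+$ multiplies $w(x)w(y)$ by at least $\varepsilon$.

At most two such exchanges swap component $i$ alone. Thus $\mathsf X_+$ is a product set, and the target is connected. Let $x'$ be $x$ with its $i$th component replaced by $y_i$. Since $w\le1/\delta$, we obtain $w(x')/w(x)\ge\varepsilon^2\delta\,w(y)$. The right side is at most one, so integrating over $y\sim p$ gives $a_i(x)\ge\varepsilon^2\delta$. ∎
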